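# The Price of an Adaptive k in Private Top-k Selection: Tight Gap Bounds and a Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Wang release an exact top-$k$ set privately by choosing $k$ at a large gap between consecutive counts. We determine, up to absolute constants, how large a gap any algorithm needs for this task. Suppose $n$ users vote on $m\ge3$ candidates in each of $T$ queries, and every query has a gap of size $g$ at an unknown position. When $g\le n/2$ and $\rho,\delta$ are small, the gap required under $\delta$-approximate $\rho$-zCDP is
$$\Theta\left(\frac{\sqrt T\,\log\min\{m,2n/g\}+\sqrt{\min\{\log(1/\delta),Tm\}}}{\sqrt\rho}\right).$$
The first term disappears once $g$ is slightly above $n/2$. The lower bound allows the algorithm to return any correct top set and to fail on a tenth of the queries. The matching algorithm answers all queries correctly with probability $0.98$. We obtain the corresponding characterization for $(\epsilon,\delta)$-DP. In multi-label PATE, a gap of $51\%$ of the teachers can need exponentially fewer teachers than a gap of $50\%$.

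## 1 Introduction

Releasing the $k$ most popular candidates is a basic task in private data analysis. It is cheap when the $k$-th and $(k+1)$-st counts are far apart, because propose-test-release (PTR) can then publish the unordered set without noise (Dwork and Lei, 2009). Zhu and Wang (2022) let the data choose $k$. Their algorithm StableTopK finds a large gap with the exponential mechanism and then applies PTR. They run it once per query to label public data in multi-label PATE.

What does it cost not to know where the gap is? If the position were known for each of $T$ queries, a single test of the smallest gap would release all $T$ sets. StableTopK instead needs a gap that grows like $\sqrt T\log m$. One might hope to avoid this cost, since the algorithm only has to return *some* correct top set.

Consider two sorted histograms with $n=100$ users:
$$\text{A}:\ [100,\,97,\,95,\,40,\,3,\,0],\qquad\qquad \text{B}:\ [100,\,50,\,0].$$
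The gap in A is longer than $n/2$, so it must contain $n/2$, and no search is needed. Histogram B lies on the loop of straight segments
$$(n,0,0)\to(n,n,0)\to(0,n,0)\to(0,n,n)\to(0,0,n)\to(n,0,n)\to(n,0,0).$$
Every point of this loop has a gap of at least $n/2$, but no single answer is correct all the way around. The algorithm must change its answer somewhere. We show that over many queries these changes reveal individual users.

We make four contributions.

1. We characterize the required gap up to absolute constants, under both approximate zCDP and $(\epsilon,\delta)$-DP.
2. We show that a gap of order $\sqrt T$ is necessary already for three candidates and $g=n/2$, and we find the width of the transition above $n/2$.
3. We show that the right logarithmic factor is $\log\min\{m,2n/g\}$. Our lower bound holds even for algorithms that cut at small gaps or through ties.
4. We give an optimal algorithm. Compared with repeated StableTopK, it needs only one test, avoids the union bound over queries, and handles arbitrarily many candidates.

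**Related work and novelty.** Durfee and Rogers (2019), Carvalho et al. (2020) and Zhu and Wang (2022) give algorithms that benefit from gaps. In PATE (Papernot et al., 2018), Bassily et al. (2018) use the distance to instability (Thakurta and Smith, 2013) to answer many stable top-1 queries at a cost logarithmic in their number. Our lower bound shows that this guarantee does not extend to an adaptive $k$. Dziedzic et al. (2022) study multi-label voting at the fixed threshold $n/2$.

The closest lower bounds concern approximate selection with a prescribed $k$ (Bafna and Ullman, 2017; Steinke and Ullman, 2017). They do not cover our problem. A promised gap makes the prescribed-$k$ problem easy, and our algorithms are not required to locate a large gap. We know of no earlier lower bound for releasing an exact top set of adaptive size.

Our proofs use fingerprinting (Tardos, 2003; Bun et al., 2014), packing (Hardt and Talwar, 2010), and the replication of users from Steinke and Ullman (2016). The new ingredients are hard instances that always contain a large gap and on which correct answers can still be traced. Our algorithm adapts the staged correction of Ghazi et al. (2021) from numerical queries to selection.

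## 2 Preliminary

A dataset contains at most $n$ users, where $n$ is public. In each query $t\in[T]$, each user votes for an arbitrary subset of the $m$ candidates. Neighboring datasets differ by adding or removing one user. Let $h^t$ be the histogram of query $t$. For a histogram with sorted counts $h_{(1)}\ge\dots\ge h_{(m)}$, write $q_k(h)=h_{(k)}-h_{(k+1)}$.

**Definition 1 (Adaptive top-$k$ release).** A *top set* of $h$ is a set $S$ with $\emptyset\ne S\ne[m]$ and $\min_{j\in S}h_j\ge\max_{j\notin S}h_j$. A dataset is *$g$-gapped* if $\max_kq_k(h^t)\ge g$ for every $t$. An algorithm is *accurate* if, on every $g$-gapped dataset, the expected fraction of queries that it answers with a top set is at least $0.9$.

**Definition 2 (Privacy).** Let $P,Q$ be the output distributions on any two neighboring datasets, gapped or not.

- The algorithm is $(\epsilon,\delta)$-DP if $P(O)\le e^\epsilon Q(O)+\delta$ for all events $O$.
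- It is $\delta$-approximate $\rho$-zCDP if the two runs can be conditioned on events of probability at least $1-\delta$ so that their Rényi divergences of every order $\alpha>1$ are at most $\alpha\rho$.

We use the following facts (McSherry and Talwar, 2007; Bun and Steinke, 2016).

**Lemma 3.**

1. For scores of sensitivity 1, sampling with probability proportional to $\exp(\text{score}/\beta)$ is $2/\beta$-DP.
2. Adding $\mathrm{Lap}(2/\epsilon)$ to a statistic of sensitivity 1 is $\epsilon/2$-DP. Adding $\mathcal N(0,1/\rho)$ is $\rho/2$-zCDP.
3. $\epsilon$-DP implies $\epsilon^2/2$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
4. In both notions of Definition 2, the parameters add under adaptive composition.

**Symbols and notations.** Logarithms are natural. Put
$$L=\min\{\log(1/\delta),Tm\},\qquad U=\min\{T,L\},\qquad \ell=\log\min\{m,2n/g\}.$$
We treat the two privacy notions together through the following scales.

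| | $\sigma(u)$ | test scale $\tau=\sigma(L)$ | search scale $b=\sigma(U)\sqrt{T/U}$ |
|---|---|---|---|
| approximate zCDP | $\sqrt{u/\rho}$ | $\sqrt{L/\rho}$ | $\sqrt{T/\rho}$ |
| $(\epsilon,\delta)$-DP | $u/\epsilon$ | $L/\epsilon$ | $\sqrt{TU}/\epsilon$ |

For a small absolute constant $c_0$, we assume throughout that $g$ is an integer and
$$m\ge3,\qquad 1\le g\le n-2,\qquad 0\le\delta\le c_0/g^2,\qquad \sigma(U)\ge1/c_0.\tag{1}$$
The last condition says that $\rho$, or $\epsilon$, is at most a small multiple of $\min\{T,L\}$. We do not optimize constants. The proofs use $\kappa=10^{-10}$ and $c_0=\kappa^2$.

## 3 Methods

Our main result is the following characterization.

**Theorem 4.** There are absolute constants $C,c>0$ such that, under (1) and for either privacy notion:

**(a)** If $2g-n\ge C\tau$ **or** $g\ge C(\tau+b\ell)$, there is an efficient private algorithm that, on every $g$-gapped dataset, returns top sets for all $T$ queries with probability at least $0.98$.

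**(b)** If $2g-n\le c\tau$ **and** $g\le c(\tau+b\ell)$, no private algorithm is accurate.

Sections 3.1 and 3.2 prove (a). Section 3.3 gives the lower bounds behind (b), and Section 3.4 applies the theorem to PATE.

### 3.1 Make $T$ selections privately

Consider $T$ selection problems, each with at most $M$ options whose scores have sensitivity 1. Independent exponential mechanisms lose a $\log T$ term on the worst problem. Algorithm 1 avoids this by revisiting fewer and fewer problems with increasing precision.

> **Algorithm 1: Simultaneous selection**
>
> **Input:** $T$ selection problems and a temperature $\beta$. Set $a_i=T/16^i$ and $\beta_i=\beta/2^i$.
>
> 1. In stage 0, draw an option for each problem with probability $\propto\exp(\text{score}/\beta_0)$.
> 2. In stage $i=1,\dots,\lfloor\log_{16}T\rfloor$:
>    - Pick $\lfloor a_i\rfloor$ problems one at a time, without replacement, with probability $\propto\exp(-\text{score of the current option}/\beta_i)$.
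>    - Then redraw the option of each picked problem with probability $\propto\exp(\text{score}/\beta_i)$.
> 3. Return the current options.

**Proposition 5.** Algorithm 1 is $5T/\beta$-DP and $6T/\beta^2$-zCDP. If every problem has an option of score at least $v$, then with probability at least $0.99$ all returned options have score at least $v-\beta(\log M+32)$.

*Proof.* Stage $i$ makes at most $2a_i$ draws, each of which is $2/\beta_i$-DP and $2/\beta_i^2$-zCDP. Summing the geometric series gives the privacy claims.

Let $v_0=v-\beta(\log M+12)$ and $v_i=v_{i-1}-(4i+12)\beta_i$, so that $v_i\ge v_0-20\beta$. We show inductively that after stage $i$ at most $a_{i+1}/2$ problems have score below $v_i$. After the last stage this number is less than 1.

An option drawn in stage $i$ has score below $v_0$ with probability at most $Me^{-2^i(\log M+12)}\le e^{-12\cdot2^i}$. By Markov's inequality, more than $a_{i+1}/4$ options do so with probability at most $64e^{-12\cdot2^i}$.

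It remains to count unpicked problems when $i\ge1$. Call a pick *wasted* if it takes a problem of score at least $v_{i-1}$ while more than $a_{i+1}/4$ unpicked problems have score below $v_i$. Each pick is wasted with probability at most
$$\frac{Te^{-(4i+12)}}{a_{i+1}/4}=64\cdot16^ie^{-4i-12}.$$
Suppose more than $a_{i+1}/4$ problems of score below $v_i$ remain unpicked at the end. By the inductive hypothesis, all but $\lfloor a_i/2\rfloor$ picks, hence at least half of them, were wasted. This has probability at most $128\cdot16^ie^{-4i-12}$. All the failure probabilities sum to less than $0.01$. ∎

### 3.2 Stable release with a single test

We select thresholds in place of indices. A *rule* $\theta$ maps a histogram to a threshold. It is either a constant, or the midpoint $(h_{(k)}+h_{(k+1)})/2$ for a fixed $k$. Adding a user raises each count and each order statistic by 0 or 1, so $y_j=h_j-\theta(h)$ has sensitivity 1. So does the *margin*
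$$\mu(h,\theta)=\min\Big\{\min_j|y_j|,\ \max_jy_j,\ -\min_jy_j\Big\}.$$
If the margin is positive, then $\{j:y_j>0\}$ is a top set.

Let $\mathcal R$ be the smaller of two families: the $m-1$ midpoint rules, or the constants $g/2,\,2g/2,\,3g/2,\dots$ below $n$. Then $\log|\mathcal R|\le\ell$. If $h$ has a gap of size at least $g$, each family contains a rule within $g/4$ of the midpoint of that gap. This rule has margin at least $g/4$.

> **Algorithm 2: Adaptive top-$k$ release for $T$ queries**
>
> 1. If $2g-n\ge1400\tau$, set every $\theta_t=n/2$. Otherwise choose $\theta_1,\dots,\theta_T\in\mathcal R$ by Algorithm 1, with scores $\mu(h^t,\cdot)$ and $\beta=20b$. Put $y^t_j=h^t_j-\theta_t(h^t)$.
> 2. If $L<Tm$, add $\mathcal N(0,1/\rho)$ (for zCDP) or $\mathrm{Lap}(2/\epsilon)$ (for DP) to $\mu^*=\min_t\mu(h^t,\theta_t)$. If the result exceeds $1+2\tau$, return all the sets $\{j:y_j^t>0\}$. Otherwise return $\perp$.
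> 3. If $L=Tm$, run Algorithm 1 with $\beta=20\tau$ on $Tm$ binary problems. Including $j$ in answer $t$ has score $y^t_j$, and excluding it has score $-y_j^t$. Return the resulting sets.

*Proof of Theorem 4(a).* We first check that Step 1 uses at most half of the budget, using Proposition 5.

- Under zCDP it costs $0.015\rho$.
- Under DP with $T\le L$, it is $\epsilon/4$-DP.
- Under DP with $T>L$, we have $L=\log(1/\delta)\ge\epsilon$. The step is $0.015\epsilon^2/L$-zCDP, and hence $(\epsilon/2,\delta/2)$-DP.

Step 2 is the PTR step of Zhu and Wang, applied to all queries at once. Fix the rules and two neighboring datasets. If the $T$ sets agree on the two datasets, the output is a post-processing of the noisy $\mu^*$. If they differ, some $y^t_j$ is positive on exactly one dataset, so $\mu^*\le1$ on both. Both runs then return $\perp$ except with probability $\delta/2$. The step is therefore $\delta$-approximate $\rho/2$-zCDP, or $(\epsilon/2,\delta/2)$-DP. Step 3 is $0.015\rho$-zCDP, or $\epsilon/4$-DP. Composition gives privacy.

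We turn to utility, taking $C$ large. If $2g-n\ge1400\tau$, a gap of size at least $g$ inside $[0,n]$ covers $[n-g,g]$, so $\mu^*\ge g-n/2\ge700\tau$. Otherwise, with probability $0.99$,
$$\mu^*\ge g/4-20b(\ell+32)\ge700\tau.$$
Given this, the test in Step 2 passes with probability at least $0.99$. In Step 3, with probability $0.99$ every chosen score is at least $700\tau-20\tau(\log2+32)>0$, so every decision is correct. ∎

**Utility comparison.** Suppose StableTopK is run on each query with budget $(\rho/T,\delta/T)$. Combining its utility theorem with the guarantee of the exponential mechanism shows that it is accurate with a gap of order
$$\sqrt{T/\rho}\,\big(\log m+\sqrt{\log(T/\delta)}\big).$$
Algorithm 2 replaces $m$ by $\min\{m,2n/g\}$ and removes $T$ from the second term. By Theorem 4(b), only constants remain to be gained.

For $T=1$, $m\ge\log(1/\delta)$ and $n\ge gm$, the theorem shows that StableTopK is itself optimal. Its guarantee of $O(\sqrt{\log(1/\delta)/\rho})$ concerns the gap at the *chosen* $k$, and no algorithm can achieve the same guarantee for the *largest* gap. For example, with $m=n$, $\delta=n^{-3}$ and a small constant $\rho$, the largest gap must be of order $\log n$, whereas $\sqrt{\log n}$ suffices at a known position.

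### 3.3 Lower bounds for an adaptive $k$

In the next three propositions, assume (1) and suppose that an accurate private algorithm exists. Their proofs are in Appendix C.

**Proposition 6 (Cost of release).** $g>\kappa\tau/2$.

Packing alone is not enough here, since the algorithm could return one of many tied leaders. One extra user with random votes removes this option.

**Proposition 7 (Cost at one half).** If $T>L$ and $2g-n\le\kappa\tau/12$, then $g>\kappa b$.

The hard instance is the loop from the introduction. Users vote in groups, which lets the middle count jump over a short interval around $n/2$.

**Proposition 8 (Cost of search).** There is an absolute constant $\ell_0$ such that $\ell\ge\ell_0$ implies $g>\kappa b\ell/32$.

Here the counts form a ladder with random perturbations larger than its spacing. Whole blocks of the ladder also move, which opens a few gaps about $\ell$ times wider than the spacing. Any top set correctly compares some two consecutive candidates. We show that a private algorithm cannot do this reliably, even for a pair of its own choosing.

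*Proof of Theorem 4(b).* Suppose that $2g-n\le\kappa\tau/12$ and that an accurate private algorithm exists. Proposition 6 gives $g=\Omega(\tau)$, so it suffices to show $g=\Omega(b\ell)$. If $\ell\ge\ell_0$, use Proposition 8. If $\ell<\ell_0$ and $T>L$, use Proposition 7. If $\ell<\ell_0$ and $T\le L$, then $b\le\tau$ and Proposition 6 suffices. ∎

### 3.4 Application to multi-label PATE

In PATE the users are teachers and the candidates are labels. Write $\gamma=g/n$ for the relative gap. Substituting into Theorem 4 gives the following.

**Corollary 9.** Under (1), the number of teachers that is necessary and sufficient is, up to absolute constants,
$$\min\Big\{\frac{\tau}{2\gamma-1},\ \tau+b\Big\}\ \text{ if }\gamma>\tfrac12,\qquad\qquad\frac{\tau+b\log\min\{m,2/\gamma\}}{\gamma}\ \text{ if }\gamma\le\tfrac12.$$

**Example 10.** Let $\rho=1$ and $\delta=T^{-2}$, with $T$ large. For every $m\ge3$, a relative gap of $0.51$ requires $\Theta(\sqrt{\log T})$ teachers, while a relative gap of $0.5$ requires $\Theta(\sqrt T)$.

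## 4 Conclusion

Not knowing $k$ costs nothing beyond the stability test when the gap exceeds $n/2$ by a constant multiple of $\tau$. At $n/2$ and below it costs an additive $\Theta(b\ell)$, and Algorithm 2 attains this. Our algorithm receives its queries as a batch, and its guarantee assumes that all of them are gapped. Our lower bounds use unrestricted voting. Online queries, a bounded number of votes per user, and practical constants are left open.

## Organization of the Appendix

Appendix A proves a group privacy rule that covers both privacy notions. Appendix B develops the tracing tools. Appendix C proves Propositions 6–8. We repeatedly use two consequences of (1): $\delta^{3/4}\le\kappa g^{-3/2}$ and $\kappa\sigma(U)\ge12$.

## A Group privacy and change of measure

**Lemma 11.** Let $0<u\le L$ and $1\le w\le\kappa\sigma(u)$. Let $P,Q$ be the output distributions of a private algorithm on two datasets that differ by at most $w$ additions and removals. Then for every event $O$,
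$$P(O)\le e^{2\kappa u}Q(O)+\eta,\qquad \eta=\eta(u,w):=\kappa e^{-3u/4}+2w\delta^{3/4}.\tag{2}$$

*Proof.* Perform the removals first, so that every intermediate dataset has at most $n$ users. If each step satisfies the $(\epsilon',\delta')$-DP inequality, then $w$ steps satisfy it with $(w\epsilon',we^{(w-1)\epsilon'}\delta')$. Also $e^{2\kappa u}\delta\le\delta^{3/4}$, because $\delta\le e^{-u}$. This proves the DP case.

For zCDP we use a form of the conversion of Canonne et al. (2020). Set $\alpha=\sigma(u)\ge1/\kappa$ and $\epsilon'=2\alpha\rho=2u/\alpha$. Let $\tilde P,\tilde Q$ be the conditioned distributions for one step. Apply $(y-1)_+\le y^\alpha/\alpha$ to $y=e^{-\epsilon'}d\tilde P/d\tilde Q$ to get
$$\tilde P(O)-e^{\epsilon'}\tilde Q(O)\le e^{(\alpha-1)(\alpha\rho-\epsilon')}/\alpha\le e^{-(1-\kappa)u}/\alpha.$$
Removing the conditioning adds at most $2e^{\epsilon'}\delta$. After $w\le\kappa\alpha$ steps, the multiplicative factor is at most $e^{2\kappa u}$. The additive term is at most $\kappa e^{-(1-3\kappa)u}+2we^{2\kappa u}\delta\le\eta$. ∎

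If the two datasets are built from common random choices, then by averaging (2) also holds for the joint distribution of those choices and the output.

**Lemma 12.** If $P,Q$ satisfy (2), $|Z|\le Z_0$ and $\lambda>0$, then
$$\mathbb E_PZ\le\frac{2\kappa u+\log\mathbb E_Qe^{\lambda Z}}{\lambda}+2\eta Z_0.$$

*Proof.* The measure $\min\{P,e^{2\kappa u}Q\}$ has mass between $1-\eta$ and $1$. Choose a probability measure $P'$ between it and $e^{2\kappa u}Q$. Then $P'$ is within total variation distance $\eta$ of $P$. By Jensen's inequality, $\exp(\lambda\mathbb E_{P'}Z)\le e^{2\kappa u}\mathbb E_Qe^{\lambda Z}$. ∎

## B Tracing tools

An *instance* is a random tuple $\omega=(\xi,X_1,\dots,X_N)$ that determines the votes in one query. Each $X_i$ is a bit vector, and $\xi$ holds any other randomness. We build a dataset from $T$ independent instances. The pair $(S,\omega)$ denotes the algorithm's answer and the instance at a uniformly random query.

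**Lemma 13.** Let $w\le\kappa\sigma(U)$ and $B\le V$. Suppose that for each $i\in[N]$, resetting $X_i$ to zero changes only the votes of a fixed set of at most $w/2$ users. Suppose also that there are scores $z_i(S',\omega)$ such that

- $\mathbb E[z_i(S',\omega)\mid\xi,X_{-i}]=0$ for every fixed answer $S'$;
- $|z_i|\le B$ and $\mathbb E\max_{S'}z_i(S',\omega)^2\le V$.

Then for every private algorithm, the average $\bar z=\frac1N\sum_iz_i$ satisfies
$$\mathbb E\,\bar z(S,\omega)\le0.01+200\kappa UV/T+2B\,\eta(U,w).$$

*Proof.* Fix $i$, and let $Z=\sum_tz_i(S_t,\omega_t)$. Let $P$ be the joint distribution of the instances and the output. Define $Q$ in the same way, except that the algorithm is run with $X_i$ reset in every query.

Under $Q$, condition on the output and on all $(\xi_t,X_{t,-i})$. The vectors $X_{t,i}$ are then independent and have their original conditional distributions. Take $\lambda=1/(100V)$, so that $\lambda B\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional expectation of $e^{\lambda Z}$ is at most
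$$\prod_t\Big(1+\lambda^2\,\mathbb E\big[\max_{S'}z_i(S',\omega_t)^2\mid\xi_t,X_{t,-i}\big]\Big).$$
These factors are independent, so $\mathbb E_Qe^{\lambda Z}\le e^{\lambda^2VT}$. Apply Lemmas 11 and 12 with $u=U$ and $Z_0=TB$, divide by $T$, and average over $i$. ∎

Our scores come from a discrete form of the fingerprinting identity. Let $\pi$ be a distribution whose support is an interval in $\{0,\dots,N\}$. A *$\pi$-column* $x\in\{0,1\}^N$ is obtained by drawing $K\sim\pi$ and placing $K$ ones uniformly at random.

**Lemma 14.** Let $f(k)=0$ unless both $k$ and $k+1$ lie in the support of $\pi$. Define
$$\zeta_i=\frac{Nf(K-1)}{K\pi(K)}\ \text{ if }x_i=1,\qquad\zeta_i=-\frac{Nf(K)}{(N-K)\pi(K)}\ \text{ if }x_i=0.$$
Then $\mathbb E[\zeta_i\mid x_{-i}]=0$ and $\frac1N\sum_i\zeta_i=\big(f(K-1)-f(K)\big)/\pi(K)$.

*Proof.* If $x_{-i}$ has $k$ ones, the odds of $x_i=1$ against $x_i=0$ are $(k+1)\pi(k+1):(N-k)\pi(k)$. If both weights are positive, the two contributions cancel. Otherwise $f(k)=0$. The second claim follows by summing over the $K$ ones and $N-K$ zeros, using $f(-1)=f(N)=0$. ∎

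## C Omitted Proofs

We may assume that every answer is a nonempty proper subset, since replacing any other answer by $\{1\}$ does no harm. We may also use fewer candidates, keeping $L,U,\tau,b,\ell$ at their original values.

**Lemma 15.** An accurate private algorithm for $m$ candidates yields one for any $m'$ with $2\le m'\le m$.

*Proof.* Add $m-m'$ copies of one candidate, which leaves the largest gap unchanged. Given an answer $S$, assign each original candidate level $1$, $\frac12$ or $0$ according to whether all, some or none of its copies (including itself) lie in $S$. Return the candidates of highest level.

Suppose $S$ is a top set. A candidate of higher level has a count at least as large as one of lower level. The levels are not all $1$ or all $0$, and they are not all $\frac12$ because the counts are not all equal. So the returned set is a top set. ∎

### C.1 Proof of Proposition 6

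Suppose $g\le\kappa\tau/2$. In each query, $g+1$ users vote for a uniformly random nonempty proper subset $A\subset[m]$. One more user votes according to an independent uniform vector $J\in\{0,1\}^m$. The dataset is $g$-gapped.

*The algorithm must often return $A$.* If there are $j\in S$ and $j'\notin S$ that are both inside or both outside $A$, take the first such pair and set $z=\mathbf 1[J_j\ge J_{j'}]-\frac34$. Otherwise set $z=0$. A top set other than $A$ is a proper subset or superset of $A$. It therefore has such a pair, and $J_j\ge J_{j'}$. Hence
$$\mathbf 1[S\text{ is a top set}]\le\tfrac34+\tfrac14\mathbf 1[S=A]+z.$$
Lemma 13 with $N=1$, $\xi=A$, $X_1=J$, $w=2$ and $B=V=1$ gives $\mathbb Ez\le0.02$. By accuracy, $\Pr[S=A]\ge0.52$.

*It cannot do so.* Let $Z$ count the queries with $S_t=A_t$. Let $Q$ describe the run without the first $g+1\le\kappa\sigma(L)$ users. Put $\lambda=\log(2^m-2)\ge\max\{\log6,m/2\}$. Under $Q$ the output is independent of the sets $A_t$, so $\mathbb E_Qe^{\lambda Z}\le2^T$. Lemmas 11 and 12 with $u=L\le Tm$ give
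$$\Pr[S=A]\le4\kappa+\frac{\log2}{\log6}+2\eta(L,g+1)<0.4,$$
a contradiction. ∎

### C.2 Proof of Proposition 7

Since $T>L$, we have $U=L=\log(1/\delta)$ and $b=\tau\sqrt{T/U}$. Suppose $g\le\kappa b$. Put $s=\lfloor\kappa\tau/6\rfloor\ge\kappa\tau/12$ and $n_0=\min\{n,2g\}$, so that $s\ge2g-n_0$. Proposition 6 gives $n_0\ge g>3s$. Write $n_0=sN+s'$ with $s\le s'<2s$. Then
$$2\le N\le2g/s\le24\sqrt{T/U}.$$

*The instance.* Use three candidates, with a uniformly random ordering $\xi=(j_1,j_2,j_3)$. Independently draw a $\pi$-column $(X_1,\dots,X_N)$ with sum $K$, where
$$\pi(k)=\frac1{8\sqrt{k(N-k)}}\quad(0<k<N)$$
and the remaining mass is split equally between $0$ and $N$. This is a discrete version of Tardos's arcsine distribution, with added mass at the endpoints. Since $\sum_{0<k<N}(k(N-k))^{-1/2}\le4$, we have $\pi(0)=\pi(N)\ge\frac14$.

All $n_0$ users vote for $j_1$, and none votes for $j_3$. There are $N$ groups of $s$ users, and group $i$ votes for $j_2$ exactly when $X_i=1$. The remaining $s'$ users vote for $j_2$ exactly when $K>N/2$.

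One of the two gaps is always at least $sN/2+s'=(n_0+s')/2\ge g$, so the dataset is $g$-gapped. Resetting $X_i$ affects only group $i$ and the last $s'$ users. We may thus take $w=6s\le\kappa\sigma(U)$.

*The scores are small.* Apply Lemma 14 with $f=1$ on $\{0,\dots,N-1\}$. For $0<K<N$, the value of $\zeta_i$ is $8N\sqrt{(N-K)/K}$ with probability $K/N$, and $-8N\sqrt{K/(N-K)}$ otherwise. For $K\in\{0,N\}$ we have $|\zeta_i|\le4$. Hence $|\zeta_i|\le B:=8N^{3/2}$ and $\mathbb E\zeta_i^2\le V:=64N^2$.

Let $\phi_j(S)=\mathbf 1[j\in S]-|S|/3$ and $z_i=\phi_{j_2}(S)\zeta_i$. We have $UV/T\le64\cdot24^2$ and
$$2B\,\eta(U,6s)\le208\,sN^{3/2}\delta^{3/4}\le208\,(2g)^{3/2}\delta^{3/4}\le600\kappa.$$
Lemma 13 gives $\mathbb E\bar z\le0.02$.

*The scores are large.* By Lemma 14,
$$\mathbb E\bar z=\mathbb E[\phi_{j_2}\mid K=N]-\mathbb E[\phi_{j_2}\mid K=0].$$
When $K=0$, exchanging $j_2$ and $j_3$ changes no vote. When $K=N$, the same holds for $j_1$ and $j_2$. Since $\sum_j\phi_j=0$,
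$$\mathbb E\bar z=\tfrac12\mathbb E[-\phi_{j_3}\mid K=N]+\tfrac12\mathbb E[\phi_{j_1}\mid K=0].$$
A top set omits $j_3$ when $K=N$ and contains $j_1$ when $K=0$. So each integrand is at least $\frac13$ for a top set, and at least $-\frac23$ for any other answer. Errors have probability at most $0.1$, and $\Pr[K\in\{0,N\}]\ge\frac12$. Therefore $\mathbb E\bar z\ge\frac13-0.2>0.02$, a contradiction. ∎

### C.3 Proof of Proposition 8

Suppose $g\le\kappa b\ell/32$. Let $p=\lfloor\ell/4\rfloor$, which is large when $\ell_0$ is large. Set
$$x=\lceil g/(5p)\rceil,\qquad s=\min\{x,\lfloor\kappa\sigma(U)/4\rfloor\},\qquad d=\lceil x/s\rceil.$$
Then
$$g/(5p)\le sd\le2g\qquad\text{and}\qquad d\le\sqrt{T/U}.\tag{3}$$
The first claim follows from $x\le sd\le2x$. The second is clear if $d=1$. Otherwise $x>s\ge\kappa\sigma(U)/8$ and $x\le2g/(5p)\le2g/\ell$, so $d\le2x/s\le b/\sigma(U)$.

*The ladder.* Put $r=10d$, $H=pr$, $N=6H$ and $M=\lceil e^{2p}\rceil$. Let
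$$\pi(2H+y)\propto e^{-y/r}\qquad(0\le y\le2H).$$
For a $\pi$-column with sum $K$, call $K-2H$ its *excess*.

Split $80pM$ candidates into $2M$ consecutive blocks of size $40p$, and split the blocks into $M$ consecutive pairs. Give each candidate and each block its own column. Let $K_j$ and $K_j'$ be the column sums of candidate $j$ and of its block. We realize the counts
$$h_j=s\,(jd+K_j+K'_j)$$
as follows. The terms $sjd$ come from $8sHM$ users with fixed votes. For each $i\in[N]$, there are $s$ users who vote according to the $i$-th entries of the candidate columns, and $s$ users who vote according to the $i$-th entries of the block columns.

For large $p$, the number of candidates is at most $e^{4p}\le m$. The number of users is
$$sH(8M+12)\le20pg(8M+12)\le ge^{4p}/2\le n.$$

*Opening a gap.* Call a pair of blocks *open* if the columns of its lower block and of all candidates in that block have excess at most $H/4$, while the column of its upper block has excess at least $H$.

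Let $j_0$ be the last candidate in the lower block of an open pair. A block spans $40pd=4H$ in the term $jd$, and the two excesses of any candidate sum to at most $4H$. Therefore
$$h_j/s-4H\le j_0d+H/2\quad(j\le j_0),\qquad h_j/s-4H\ge j_0d+H\quad(j>j_0).$$
So an open pair creates a gap of at least $sH/2=5psd\ge g$. With independent columns, a pair is open with probability
$$p_{\rm open}\ge\big(1-(40p+1)e^{-p/4}\big)\big(e^{-p}-e^{-2p}\big)\ge e^{-p}/4.$$

*The instance.* Choose one pair uniformly at random, call it *planted*, and draw its columns conditioned on being open. Draw all other columns independently. The dataset is always $g$-gapped. Let $\xi$ consist of the planted index and its columns, and let $X_i$ consist of the $i$-th entries of all other columns. We may take $w=4s\le\kappa\sigma(U)$.

For an answer $S$, let $j$ be the first index such that exactly one of $j,j+1$ lies in $S$. Say that $S$ *hits* if $j$ or $j+1$ belongs to the planted pair. Given all the columns, the planted index is uniform among the $W$ open pairs and independent of the output. Since $W-1\sim\mathrm{Bin}(M-1,p_{\rm open})$,
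$$\Pr[S\text{ hits}]\le2\,\mathbb E[1/W]\le\frac2{Mp_{\rm open}}\le8e^{-p}.\tag{4}$$

*The scores.* Fix $\xi$ and $S$. If $S$ hits, set all $z_i=0$. Otherwise, let $A_S$ be the event that the member of $\{j,j+1\}$ in $S$ has a count at least as large as the other. This event holds whenever $S$ is a top set.

We have $(h_{j+1}-h_j)/s=d+\Delta$, where $\Delta$ is a signed sum of two or four independent column sums. The variable $\Delta$ is symmetric, and its point masses are at most $\pi(2H)\le4/(3r)$. Thus, for this fixed $S$,
$$\Pr[A_S]\le\frac12+\frac{3d}2\cdot\frac4{3r}=0.7.\tag{5}$$

List these column sums as $K^{(1)},K^{(2)},\dots$, and let $\psi_a=\Pr[A_S\mid K^{(1)},\dots,K^{(a)}]$. With the earlier sums fixed, view $\psi_a$ as a function of $K^{(a)}$. Apply Lemma 14 to column $a$ with
$$f(k)=\sum_{k'>k}\pi(k')\big(\psi_a(k')-\psi_{a-1}\big).$$
This function vanishes for $k<2H$ and for $k\ge4H$, as required. The resulting $\zeta_i^{(a)}$ has mean zero given everything except entry $i$ of column $a$. Its average over $i$ is $\psi_a-\psi_{a-1}$. Moreover,
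$$|f(K-1)|,\ |f(K)|\le\sum_{k'\ge K}\pi(k')\le2r\,\pi(K),$$
and $N/3\le K\le2N/3$. Hence $|\zeta_i^{(a)}|\le6r$.

Set $z_i=\sum_a\zeta_i^{(a)}$. Then $\mathbb E[z_i\mid\xi,X_{-i}]=0$ and $|z_i|\le B:=240d$. By telescoping, $\bar z=\mathbf 1[A_S]-\Pr[A_S]$.

*The contradiction.* By (5), whether or not $S$ hits,
$$\bar z\ge\mathbf 1[S\text{ is a top set}]-0.7-\mathbf 1[S\text{ hits}].$$
Accuracy and (4) give $\mathbb E\bar z\ge0.2-8e^{-p}\ge0.1$.

Now apply Lemma 13 with $V=B^2$. By (3), $UV/T\le240^2$. We also have $de^{-3U/4}\le1$: either $U=T$ and $d=1$, or $U=\log(1/\delta)$ and $d\le2g$. Hence
$$2B\,\eta(U,4s)\le480\kappa+3840\,sd\,\delta^{3/4}\le8160\kappa.$$
Lemma 13 gives $\mathbb E\bar z\le0.02$, a contradiction. ∎
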